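\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[letterpaper]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\wn}[1]{\|#1\|_{\mathrm w}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\TV}{TV}

\title[Least-squares Inference Below Four Moments]{Minimax Inference for Linear Functionals in Least-squares Regression: the Scaling $t\gtrsim d^{1+\delta}$ Requires Four Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Agrawalla, Balasubramanian and Ghosal showed that, for data with eight moments, online least-squares SGD gives confidence intervals of length nearly $t^{-1/2}$ for a linear functional of the projection parameter when $t\gtrsim d^{1+\delta}$, for any $\delta>0$. Four moments are now known to suffice for this scaling. We prove that \emph{no smaller number suffices, for any method}. Let the covariates have $q\in(2,4)$ directional moments and the error have $r$ moments, where $1/q+1/r\le1/2$, so that the sandwich variance is bounded. Then intervals of length $O(t^{-1/2})$ exist if and only if $t\gtrsim d^{1+\delta_*}$, with $\delta_*=(4-q)/(3q-6-2q/r)$. For every $\delta\in(0,\delta_*)$ we determine the optimal length up to logarithmic factors. Its exponent has \emph{infinitely many phase transitions}, which accumulate at $\delta=0$. The lower bound hides the functional behind a chain of random rotations, each visible only in rare observations. It is attained by a one-pass variant of SGD that evaluates the gradient of each observation at an earlier iterate, with a delay that grows with the norm of the observation.
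\end{abstract}

\maketitle

\section{Introduction}

Stochastic gradient descent (SGD) is used both to fit models and to attach confidence intervals to the fitted parameters. In high dimensions it can need fewer observations for the second task than ordinary least squares (OLS) does. This paper identifies how weak the distributional assumptions can be before the sample sizes achieved by SGD are out of reach for every method.

Let $(X_1,Y_1),\dots,(X_t,Y_t)$ be independent copies of $(X,Y)\in\R^d\times\R$. We do not assume that $\E[Y\mid X]$ is linear. The target is $\langle a,\beta^*\rangle$, where $a$ is a given unit vector and
\[
\beta^*:=\arg\min_{\theta\in\R^d}\E(Y-\langle X,\theta\rangle)^2
\]
is the projection parameter. Write $\epsilon:=Y-\langle X,\beta^*\rangle$, so that $\E[X\epsilon]=0$. Agrawalla, Balasubramanian and Ghosal~\cite{ABG} studied the recursion
\begin{equation}\label{eq:sgd}
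\theta_i=\theta_{i-1}+\eta_iX_i(Y_i-\langle X_i,\theta_{i-1}\rangle)
\end{equation}
with $\eta_i=\eta d^{-1/2}i^{-\alpha}$. They proved a central limit theorem (CLT) for $\langle a,\theta_t-\beta^*\rangle$ and built intervals of length $O(d^{-1/4}t^{-\alpha/2})$. When $t=d^{1+\delta}$ their result allows $\frac12<\alpha<\frac{1+2\delta}{2+2\delta}$, so the length can be made $t^{-1/2+\varepsilon}$ for any $\delta,\varepsilon>0$.

There is little room left in the dimension scaling, and the main remaining hypothesis is that $X$ and $\epsilon$ have eight moments. Chang and Kuchibhotla~\cite{CK} have since reached a near-linear scaling under fourth moment conditions, using a different estimator. One could hope to go much further. In fixed dimension, root-$t$ inference only needs $X$ and $X\epsilon$ to have finite variance. In growing dimension, slightly more than two moments of $X$ keep the sample Gram matrix bounded below when $t\ge Cd$~\cite{KM}. We show that four is nevertheless the limit, and we determine what is possible below it.

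\medskip
\textbf{Our Contributions.}
\begin{enumerate}[leftmargin=0.25in]
\item We prove a lower bound that applies to all estimators and confidence intervals, with no restriction on time or memory (Theorem~\ref{thm:lower}). It leads to the following description of the minimax rate, stated precisely in Theorem~\ref{thm:main}.

\smallskip
\noindent\textbf{\textit{Informal Statement.}} \emph{Suppose that $X$ has $q\in(2,4)$ directional moments and $\epsilon$ has $r$ moments, with $1/q+1/r\le1/2$. If $t\ge d^{1+\delta}$ for some $\delta>0$, the shortest valid confidence interval for $\langle a,\beta^*\rangle$ has length}
\begin{equation}\label{eq:informal}
\max_{k\ge0}\Big(\frac{d^k}{t^{k+1}}\Big)^{1/h_k},\qquad
h_k=2+\frac{4-q}{q-2}\bigg[1-\Big(\frac{r-q}{qr-q-r}\Big)^k\bigg],
\end{equation}
\emph{up to logarithmic factors. It has length $O(t^{-1/2})$ if and only if}
\[
t\gtrsim d^{1+\delta_*},\qquad \delta_*=\frac{4-q}{3q-6-2q/r}>0 .
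\]

\item We attain the lower bound in a single pass over the data. Running~\eqref{eq:sgd} and skipping the observations of large norm attains the root-$t$ threshold up to a constant factor (Theorem~\ref{thm:trim}). A new \emph{delayed} SGD attains~\eqref{eq:informal} up to logarithmic factors for every $\delta>0$ (Theorem~\ref{thm:delay}).
\end{enumerate}

Every term of~\eqref{eq:informal} is the largest on some range of $\delta$. For example, $q=3$ and $r=6$ give the following rates.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|c|c|c|c}
sample size & $t\ge d^{3/2}$ & $d^{11/10}\le t\le d^{3/2}$ & $d^{37/36}\le t\le d^{11/10}$ & $\cdots$\\ \hline
optimal length & $t^{-1/2}$ & $(d/t^2)^{3/8}$ & $(d^2/t^3)^{9/26}$ & $\cdots$
\end{tabular}
\end{center}
The requirement $t\gtrsim d^{3/2}$ of~\cite{CKR}, which~\cite{ABG} removed under eight moments, is in this case necessary for root-$t$ inference by any method.

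\subsection{Related Works}

\textbf{Inference for projection parameters.} OLS has a non-negligible bias when $d\gg\sqrt t$. Chang, Kuchibhotla and Rinaldo~\cite{CKR} corrected it and reached $d=o(t^{2/3})$, up to logarithms. The SGD analysis of~\cite{ABG} allows $t\gtrsim d^{1+\delta}$, and the higher-order debiasing of~\cite{CK} allows $d\log^2t=o(t)$. These are the closest works to ours. Each proves an upper bound and assumes at least four moments of the covariates.

\textbf{Lower bounds for functionals.} Eldan~\cite{Eldan} showed that estimating one entry of a Gaussian precision matrix needs $t\gtrsim d$. Thresholds that are polynomially larger than $d$ are known for functionals of finite smoothness~\cite{KZ}. The functional here is analytic in the second moments of $(X,Y)$, so that mechanism does not apply. The lower bounds in~\cite{BNS} concern Gaussian approximation and variance estimation from a trajectory of averaged SGD. We are not aware of an earlier result showing that root-$t$ inference for $\langle a,\beta^*\rangle$ can need polynomially more than $d$ observations in a model with bounded condition number and bounded sandwich variance.

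\textbf{Heavy-tailed estimation.} Optimal rates without a variance are known for means~\cite{DLLO,CTBJ}, and for regression in prediction norm when the design has four moments~\cite{TLSJ}. In those problems the parametric rate already fails for $d=1$. In ours it holds for every fixed $d$.

\textbf{Sources of the techniques.} The hard instances are a continuous analogue of pointer chasing~\cite{NW}. We analyse them with the entropy inequality on the sphere of Carlen, Lieb and Loss~\cite{CLL}, as extended by Barthe, Cordero-Erausquin and Maurey~\cite{BCM}. Our upper bounds use the observation of~\cite{ABG} that a single pass has a martingale structure and so avoids the bias of OLS. Pairing rare observations with coarse iterates is in the spirit of multilevel Monte Carlo~\cite{Giles} and of truncated higher-order influence functions~\cite{RLTV}. Pruning residuals with a pilot estimate also appears in~\cite{TLSJ}.

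\section{Growing-dimensional Lower Bounds for Linear Functionals}

We first state the model, and then give the lower bound and the resulting minimax rate. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. Unless stated otherwise, $c,C>0$ depend only on the numbers $q,r,\lambda$ below.

\subsection{Assumptions}

\begin{assumption}\label{assump}
Fix $q\in(2,4)$, a finite $r>0$ with $1/q+1/r\le1/2$, and $\lambda\in(0,1/8]$. Let $\mathcal P_d$ be the set of laws of $(X,Y)$ on $\R^d\times\R$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item \textbf{Covariate Moments.} $\|u^\top X\|_q\le1$ for every unit vector $u$.
\item \textbf{Non-degenerate Design.} $A:=\E[XX^\top]\succeq\lambda I$.
\item \textbf{Error Moments.} $\|\epsilon\|_r\le1$.
\item \textbf{Bounded Parameter.} $|\beta^*|\le1$.
\end{enumerate}
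\end{assumption}

\noindent\textbf{Comparison with earlier assumptions.} Conditions (i) and (iii) are the moment conditions of~\cite{ABG}, with the exponent $4p_{\max}\ge8$ replaced by $q$ and $r$. By H\"older's inequality $A_\sigma:=\E[\epsilon^2XX^\top]\preceq I$. The sandwich variance $a^\top A^{-1}A_\sigma A^{-1}a$ is therefore at most $\lambda^{-2}$ on $\mathcal P_d$, for every $d$. A lower bound on $A_\sigma$ is also assumed in~\cite{ABG}. Our hard instances satisfy $A_\sigma\succeq cI$, so adding that condition with a small constant does not affect the lower bound.

The results involve the exponents
\[
\mu:=1-\frac2q,\qquad \nu:=1-\frac1q-\frac1r,\qquad
\gamma:=1-\frac\mu\nu,\qquad \zeta:=\frac{4-q}{q-2},\qquad \chi:=\frac{q\nu}{4-q}.
\]
An event of probability $p$ contributes at most $p^\mu$ to $A$ and at most $p^\nu$ to $\E[X\epsilon]$ (Lemma~\ref{lem:holder}). We have $0<\mu<\frac12\le\nu$, $0<\gamma<1$, $\chi>\frac12$, and
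\begin{equation}\label{eq:identities}
\gamma\nu=\frac1q-\frac1r,\qquad 2+\zeta=\frac1\mu,\qquad \delta_*=\frac1{2\chi-1}.
\end{equation}
For integers $k\ge0$ define, in agreement with~\eqref{eq:informal},
\[
h_k:=2+\zeta(1-\gamma^k),\qquad \rho_k(t,d):=\Big(\frac{d^k}{t^{k+1}}\Big)^{1/h_k},\qquad \rho(t,d):=\sup_{k\ge0}\rho_k(t,d).
\]
In particular $\rho_0=t^{-1/2}$ and $h_1=2+1/\chi$.

\subsection{Minimax Length of Confidence Intervals}

Our first result gives one lower bound for each $k$.

\begin{theorem}\label{thm:lower}
For every $k\ge0$ there is $c_k>0$, depending only on $k$ and $r$, such that the following hold for all $t\ge d\ge2(k+1)$ and every unit vector $a$.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item Every estimator $\hat\psi$ based on $t$ observations satisfies
\[
\sup_{P\in\mathcal P_d}\P\big(|\hat\psi-\langle a,\beta^*\rangle|\ge c_k\,\rho_k(t,d)\big)\ge0.45 .
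\]
\item Every interval $\hat I$ that covers $\langle a,\beta^*\rangle$ with probability at least $0.9$ under each $P\in\mathcal P_d$ satisfies
\[
\sup_{P\in\mathcal P_d}\P\big(\operatorname{length}(\hat I)\ge 2c_k\,\rho_k(t,d)\big)\ge0.7 .
\]
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The next lemma, proved in Appendix~\ref{app:aux}, shows that none of these bounds is redundant.

\begin{lemma}\label{lem:phases}
There is a strictly decreasing sequence $\infty=\delta_0>\delta_1>\delta_2>\cdots$, with $\delta_1=\delta_*$ and $\delta_k\to0$, such that $\rho(t,d)=\rho_k(t,d)$ whenever $t=d^{1+\delta}$ and $\delta_{k+1}\le\delta\le\delta_k$. As $\delta\downarrow0$, the exponent $-\log\rho(t,d)/\log t$ tends to $1-2/q$.
\end{lemma}

Let $\mathcal L(t,d)$ be the smallest half-length of a valid $90\%$ interval of deterministic length:
\[
\mathcal L(t,d):=\inf\Big\{l>0:\ \text{some }\hat\psi\text{ has }\sup_{P\in\mathcal P_d}\P\big(|\hat\psi-\langle a,\beta^*\rangle|>l\big)\le0.1\Big\}.
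\]
It does not depend on the unit vector $a$, because $\mathcal P_d$ is invariant under orthogonal transformations of $X$. Combining the lower bound with the procedures of Section~\ref{sec:online} gives our main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assump} the following hold.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item \textbf{Root-$t$ threshold.} Along any sequence with $t\ge d\ge4$, we have $\mathcal L(t,d)=O(t^{-1/2})$ if and only if $d^{1+\delta_*}=O(t)$.
\item \textbf{Minimax rate.} For every $\delta>0$ there are $c,C>0$, depending on $\delta,q,r,\lambda$, such that for all $d\ge C$ and $t\ge d^{1+\delta}$,
\[
c\,\rho(t,d)\le\mathcal L(t,d)\le(\log t)^C\rho(t,d).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z:=d/t^{1/(1+\delta_*)}$. Since $1/(1+\delta_*)=1-1/(2\chi)=2-h_1/2$, we have $\sqrt t\,\rho_1(t,d)=z^{1/h_1}$ and $\sqrt t\,(d/t)^\chi=z^\chi$. Apply Theorem~\ref{thm:lower} with $k=1$, and apply Theorem~\ref{thm:trim}(i) with $i_0=\lceil C_0d\rceil$ together with Markov's inequality. This gives
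\[
c\,z^{1/h_1}\le\sqrt t\,\mathcal L(t,d)\le C(1+z^\chi),
\]
which proves (i).

For (ii), let $\tilde t=t/\lceil\log t\rceil^{10+2\zeta}$. For large $d$ we have $\tilde t\ge d^{1+\delta/2}$. By Lemma~\ref{lem:phases}, the suprema defining $\rho(t,d)$ and $\rho(\tilde t,d)$ are attained at indices bounded in terms of $\delta,q,r$. The lower bound now follows from Theorem~\ref{thm:lower}. Moreover $\rho_k(\tilde t,d)=(t/\tilde t)^{(k+1)/h_k}\rho_k(t,d)$, so $\rho(\tilde t,d)\le(\log t)^C\rho(t,d)$. The upper bound follows from Theorem~\ref{thm:delay} with $x=4$.
\end{proof}

\noindent\textbf{Remark 1 (Consequence for the result of~\cite{ABG}).} For every admissible $\alpha$, the intervals of~\cite{ABG} have length $O(d^{-1/2})$. If $q<4$ and $\delta$ is small, Lemma~\ref{lem:phases} shows that $\rho(d^{1+\delta},d)$ is polynomially larger than $d^{-1/2}$. Their guarantee therefore cannot be extended to any $q<4$, even by replacing SGD with another method. The obstruction concerns the length of the interval. It does not rule out a CLT with a larger variance.

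\medskip
\noindent\textbf{Remark 2 (Light-tailed errors).} The proof of Theorem~\ref{thm:lower} also works with $1/r$ set to $0$ in the exponents. The error in the hard instances is then a mixture of centered Gaussians with bounded variances. Thus root-$t$ inference needs $t\gtrsim d^{1+(4-q)/(3q-6)}$ even for sub-Gaussian errors.

\medskip
\noindent\textbf{Remark 3 (Role of misspecification).} For $P\in\mathcal P_d$ and $t\ge Cd$, the smallest eigenvalue of the sample Gram matrix is bounded below with high probability~\cite{KM}. Hence OLS has Euclidean error $O_{\P}(\sqrt{d/t})$, and the phases of~\eqref{eq:informal} do not appear in that loss. If also $\E[\epsilon\mid X]=0$ and $\E[\epsilon^2\mid X]\le1$, then conditioning on the design shows that OLS estimates $\langle a,\beta^*\rangle$ with error $O_{\P}(t^{-1/2})$. So the barrier disappears in the classical linear model with the same covariates.

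\section{Online Procedures Attaining the Lower Bound}\label{sec:online}

An update~\eqref{eq:sgd} passes the fluctuations of all $d$ coordinates of the current iterate into each coordinate of the next. For observations of norm about $R\sqrt d$, the resulting variance can be $dR^{4-q}/t$ times that of the iterate. Our first procedure skips the observations for which this factor is large. Both procedures in this section use the values of $q,r,\lambda$, and neither uses $a$.

\medskip
\noindent\textbf{Definition of Trimmed SGD.} Let $\eta:=4(2\chi+1)/\lambda$, $R_0:=(2/\lambda)^{1/(q-2)}$ and $C_0:=8\eta R_0^{4-q}/\lambda$. Choose an integer $i_0\ge C_0d$, and set
\[
\eta_i:=\frac{\eta}{i+i_0},\qquad R_i:=R_0\Big(1+\frac i{i_0}\Big)^{1/(4-q)} .
\]
Starting from $\theta_0=0$, iterate
\begin{equation}\label{eq:trim}
\theta_i=\theta_{i-1}+\eta_iX_i(Y_i-\langle X_i,\theta_{i-1}\rangle)\,\one\{|X_i|\le R_i\sqrt d\}.
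\end{equation}

\begin{theorem}\label{thm:trim}
Under Assumption~\ref{assump}, the iterates~\eqref{eq:trim} have the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item \textbf{Error bound.} For all $t,d\ge1$, $P\in\mathcal P_d$ and unit vectors $a$,
\[
\|\langle a,\theta_t-\beta^*\rangle\|_2\le C\big(t^{-1/2}+(i_0/t)^\chi\big).
\]
\item \textbf{Central limit theorem.} Suppose that $1/q+1/r<1/2$. Consider a sequence of problems in which $\lambda_{\min}(A_\sigma)$ is bounded away from zero, $d/i_0\to0$ and $i_0^{1+\delta_*}/t\to0$. Then there are deterministic $s_t\asymp t^{-1/2}$ such that $\langle a,\theta_t-\beta^*\rangle/s_t$ converges in law to $N(0,1)$.
\end{enumerate}
\end{theorem}

We prove Theorem~\ref{thm:trim} in Appendix~\ref{app:trim}.

\medskip
\noindent\textbf{Remark 4 (Data-driven intervals).} An $i_0$ as in (ii) exists whenever $d^{1+\delta_*}=o(t)$. Split the stream into a fixed number of equal parts, at least two, and run~\eqref{eq:trim} on each. By (ii), Student's interval computed from the outputs, as in~\cite{IM}, has asymptotically exact coverage and length $O_{\P}(t^{-1/2})$. It takes $O(td)$ time and $O(d)$ memory.

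\medskip
\noindent\textbf{Remark 5 (Four moments).} If $q=4$ and $r\ge4$, then $\E[(u^\top X)^2|X|^2]\le d$ for unit $u$. The proof of (i) then applies with no trimming, with $R_i^{4-q}$ read as $1$, and with any chosen $\chi>1/2$. Taking $\chi$ large gives error $O(t^{-1/2})$ when $t\ge d^{1+\delta}$, for any fixed $\delta>0$. So the endpoint $q=4$ is attained by plain SGD.

\medskip
When $t\ll d^{1+\delta_*}$, the trimming bias $(d/t)^\chi$ dominates, and we need to use the large observations as well. Those of norm above $R\sqrt d$ contribute at most $R^{2-q}$ to $A$. Their gradients can therefore be evaluated at a point whose bias is $R^{q-2}$ times the accuracy we want. An earlier iterate is such a point, and it has a smaller variance than the current one.

\medskip
\noindent\textbf{Definition of Delayed SGD.} Put
\[
M:=\lceil\log t\rceil,\qquad n:=\lfloor t/M^5\rfloor,\qquad \tilde t:=t/M^{10+2\zeta},\qquad \omega:=1-\lambda/2,
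\]
and suppose that $d\le\tilde t$. The bias and the variance allowed at step $\ell\ge0$ are
\[
b_\ell:=\omega^\ell,\qquad w_\ell^2:=\sup_{k\ge0}\frac{d^k}{\tilde t^{\,k+1}}\,b_\ell^{2-h_k}.
\]
Let $L$ be the largest integer with $b_L\ge\rho(\tilde t,d)$. The \emph{delay} of $x\in\R^d$ is
\[
j(x):=\min\{j\ge1:|x|\le S_j\sqrt d\},\qquad S_j:=(M^2\omega^{-j})^{1/(q-2)}.
\]
The largest delay allowed at step $\ell$ is $J_\ell:=\lceil(1-\gamma)\ell\rceil\le\ell$.

Suppose that we are given acceptance sets $K_i\subset\{(x,y):j(x)\le J_i\}$ for $i\le\ell$. A \emph{run of length $\ell$} takes $\ell$ fresh batches of $n$ observations, starts from $\theta_0=0$, and computes
\begin{equation}\label{eq:delay}
\theta_i=\theta_{i-1}+\frac1n\sum_{(X,Y)\in\text{batch }i}X\big(Y-\langle X,\theta_{i-j(X)}\rangle\big)\,\one\{(X,Y)\in K_i\},\qquad 1\le i\le\ell.
\end{equation}
The sets are built in the order $\ell=1,\dots,L$, as follows.
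\begin{enumerate}[leftmargin=0.3in]
\item Perform $M^2$ independent \emph{pilot} runs of length $\ell-1$. For $i<\ell$, let $m_i(x)$ be the lower median of the values $\langle x,\theta_i\rangle$ over these runs.
\item With $T_\ell:=Mb_\ell^{-1/(r\nu)}$, set
\[
K_\ell:=\big\{(x,y):\ j(x)\le J_\ell,\ \ |y-m_{\ell-j(x)}(x)|\le T_\ell+2|x|\,w_{\ell-j(x)}\big\}.
\]
\end{enumerate}
Finally, perform one more run of length $L$, and let $\hat\theta$ be its last iterate. The test on the residual in $K_\ell$ removes observations that are large along the bias of an early iterate. The norm of $X$ does not reveal these.

\begin{theorem}\label{thm:delay}
Under Assumption~\ref{assump}, let $t\ge C$ and $d\le\tilde t$. Delayed SGD makes one pass over at most $t$ observations, stores $O(d\log^4t)$ numbers, and performs $O(td\log^2t)$ arithmetic operations. For all $P\in\mathcal P_d$, unit vectors $a$ and $x>0$,
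\[
\P\big(|\langle a,\hat\theta-\beta^*\rangle|>2(1+x)\,\rho(\tilde t,d)\big)\le x^{-2}+t^{-1}.
\]
\end{theorem}

We prove Theorem~\ref{thm:delay} in Appendix~\ref{app:delay}.

\section{Conclusion}

Root-$t$ inference for projection parameters is possible at $t\gtrsim d^{1+\delta}$ for every $\delta>0$ when the covariates have four moments, and under no smaller number of moments. For $2<q<4$ we found the root-$t$ threshold up to a constant factor, and the minimax length up to logarithmic factors. Both are attained by one-pass gradient methods. We leave the following questions open.
\begin{itemize}[leftmargin=0.2in]
\item Can the logarithmic factor in Theorem~\ref{thm:main}(ii) be removed when $\delta<\delta_*$?
\item Can a point estimator attain $\rho(t,d)$ without knowing $q$ and $r$?
\item Which terms of~\eqref{eq:informal} remain when the law of $X$ is known?
\end{itemize}

\appendix

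\section{Proof Steps for the Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

We divide the coordinates into $k+1$ blocks. Most observations follow a linear model with a small signal in block $0$. For each $j\ge1$, a rare type of observation ties block $j-1$ to block $j$ through an unknown rotation, and so carries a fraction of the signal one block further in $\beta^*$. Each such step also reduces the information that the sample holds about the direction of the signal.

\subsection*{Step 1: Constructing the hard instances}

Let $D:=\lfloor d/(k+1)\rfloor$, so that $D\ge2$ and $D\ge d/(2(k+1))$. For $x\in\R^d$, write $x^{(0)},\dots,x^{(k)}\in\R^D$ for its first $k+1$ blocks of $D$ coordinates. Since $t\ge d$, we have $\rho_k:=\rho_k(t,d)\le1$. Define
\[
\sigma_j:=\rho_k^{\gamma^{k-j}}\quad(0\le j\le k),\qquad
p_j:=\sigma_j^{1/\nu},\quad \pi_j:=\frac{p_j}{4(k+1)}\quad(1\le j\le k),
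\]
and put $\pi_0:=1-\sum_{j\ge1}\pi_j\ge3/4$ and $s:=\sigma_0/10$. From $\sigma_{j-1}=\sigma_j^\gamma$ and~\eqref{eq:identities},
\begin{equation}\label{eq:scales}
p_j^\mu=\sigma_j/\sigma_{j-1},\qquad p_j^{-1/q}\sigma_{j-1}=p_j^{-1/r}.
\end{equation}
The first identity gives $\sigma_0^2\prod_jp_j=\sigma_0^2(\sigma_k/\sigma_0)^{1/\mu}=\rho_k^{2\gamma^k+(2+\zeta)(1-\gamma^k)}=\rho_k^{h_k}$. Equivalently,
\begin{equation}\label{eq:budget}
t\sigma_0^2\prod_{j=1}^k\frac{tp_j}{d}=1 .
\end{equation}

An instance is indexed by a unit vector $v_0\in\R^D$ and orthogonal $D\times D$ matrices $O_1,\dots,O_k$. Put $v_j:=O_jv_{j-1}$. To generate $(X,Y)$, draw a label $j\in\{0,\dots,k\}$ with probability $\pi_j$ and an independent $\xi\sim N(0,1)$.
\begin{itemize}[leftmargin=0.25in]
\item If $j=0$, draw $X\sim N(0,I_d)$ and set $Y=s\langle X^{(0)},v_0\rangle+\xi$.
\item If $j\ge1$, draw $Z\sim N(0,I_D)$ and set
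\[
X^{(j-1)}=p_j^{-1/q}Z,\qquad X^{(j)}=-p_j^{-1/q}O_jZ,\qquad Y=\xi .
\]
All other coordinates of $X$ are zero.
\end{itemize}

\subsection*{Step 2: Computing the projection parameter}

Let $\theta^\circ\in\R^d$ equal $sv_0$ on block $0$ and zero elsewhere. Then
\begin{equation}\label{eq:risk}
\E(Y-\langle X,\theta\rangle)^2=1+\pi_0\Big(|\theta-\theta^\circ|^2+\sum_{j=1}^k\kappa_j\,|O_j\theta^{(j-1)}-\theta^{(j)}|^2\Big),
\end{equation}
where $\kappa_j:=\pi_jp_j^{-2/q}/\pi_0$ satisfies $p_j^\mu/(4(k+1))\le\kappa_j\le p_j^\mu/6$. Set $\kappa_{k+1}=y_{k+1}=0$, and define
\[
y_j:=\frac{\kappa_j}{1+\kappa_j+\kappa_{j+1}(1-y_{j+1})}\quad(j=k,\dots,1),\qquad
\beta_0:=\frac{s}{1+\kappa_1(1-y_1)},\qquad \beta_j:=y_j\beta_{j-1}.
\]
Substitution shows that the gradient of~\eqref{eq:risk} vanishes at the vector whose $j$th block is $\beta_jv_j$ and whose remaining coordinates are zero. This vector is therefore $\beta^*$. The numbers $\beta_j$ do not depend on $v_0,O_1,\dots,O_k$.

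By downward induction $\kappa_j/2\le y_j\le\kappa_j$, and so $s/2\le\beta_0\le s$. Using~\eqref{eq:scales}, we see that the $\beta_j$ are positive and decreasing, with
\begin{equation}\label{eq:signal}
\beta_j\le\sigma_j\quad(0\le j\le k),\qquad \beta_k\ge\frac{\rho_k}{20\,(8(k+1))^k}.
\end{equation}

\subsection*{Step 3: Checking the assumptions}

Let $u$ be a unit vector. Given the label, $u^\top X$ is a centered Gaussian. Its variance is $1$ for label $0$ and at most $2p_j^{-2/q}$ for label $j\ge1$. Since $\E|\xi|^q\le3$ and $2^{q/2}\le4$,
\[
\E|u^\top X|^q\le3\Big(1+4\sum_{j\ge1}\pi_j/p_j\Big)\le6 .
\]
Hence $\|u^\top X\|_q\le\sqrt6$. Label $0$ alone gives $A\succeq\frac34I$. Comparing~\eqref{eq:risk} at $\beta^*$ and at $0$ gives $|\beta^*-\theta^\circ|\le s$, so $|\beta^*|\le1/5$.

Given the label, $\epsilon$ is also a centered Gaussian. For label $0$ its variance is at most $1+s^2\le2$. For label $j\ge1$, by~\eqref{eq:scales} and~\eqref{eq:signal}, its variance is
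\[
1+p_j^{-2/q}(\beta_{j-1}-\beta_j)^2\le1+p_j^{-2/q}\sigma_{j-1}^2\le2p_j^{-2/r}.
\]
Thus $\E|\epsilon|^r\le\frac54\,2^{r/2}\,\E|\xi|^r$. Write the right side as $\Lambda^r$, where $\Lambda\ge1$ depends only on $r$. Also $A_\sigma\succeq A$, because $\xi$ is centered, has variance $1$, and is independent of $(X,\epsilon-\xi)$.

It follows that the law of $(X/\sqrt6,Y/\Lambda)$ belongs to $\mathcal P_d$ and has $A_\sigma\succeq cI$. Its projection parameter is $\sqrt6\beta^*/\Lambda$. The rescaling is known and invertible, so we ignore it in the next step.

\subsection*{Step 4: Bounding the information about the last block}

Write $\MI(\cdot\,;\cdot)$ for mutual information.

\begin{lemma}\label{lem:link}
Let $V$ be uniform on the unit sphere of $\R^D$, jointly distributed with a random element $\mathcal D$, and suppose that $\MI(V;\mathcal D)<\infty$. Let $O$ be a Haar orthogonal matrix and let $W$ be a $D\times m$ standard Gaussian matrix. If $O$, $W$ and $(V,\mathcal D)$ are independent, then
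\[
\MI(OV;\mathcal D,W,OW)\le\frac{2m}{D}\,\MI(V;\mathcal D).
\]
\end{lemma}

\begin{proof}
The vector $OV$ is independent of $(W,O)$. If $m>D/2$, the left side is at most $\MI(OV;\mathcal D\mid W,O)=\MI(V;\mathcal D)$, which suffices.

Let $m\le D/2$, let $F$ be the column space of $W$, and let $\Pi_F$ be the orthogonal projection onto it. The left side equals $\MI(OV;\mathcal D\mid W,OW)$. Condition on $(W,OW)$. This fixes $O$ on $F$. The restriction of $O$ to $F^\perp$ is then a uniformly random isometry onto $(OF)^\perp$, independent of $(V,\mathcal D)$. Given also $(V,\mathcal D)$, the vector $OV$ therefore has the law of
\[
O\Pi_FV+\sqrt{1-|\Pi_FV|^2}\;U,
\]
with $U$ uniform on the unit sphere of $(OF)^\perp$. This law depends on $(V,\mathcal D)$ only through $\Pi_FV$. By data processing,
\[
\MI(OV;\mathcal D\mid W,OW)\le\MI(\Pi_FV;\mathcal D\mid F).
\]
Let $f$ be the conditional density of $V$ given $\mathcal D$. In the notation of Lemma~\ref{lem:sphere}, the right side is $\E\Ent(f_F)$, and $\MI(V;\mathcal D)=\E\Ent(f)$. The subspace $F$ is uniformly distributed and independent of $f$, so that lemma completes the proof.
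\end{proof}

Now draw $v_0$ uniformly and $O_1,\dots,O_k$ from Haar measure, all independently, and then draw the $t$ observations. Each $v_j$ is uniform on the sphere. Condition on the $t$ labels, which are independent of $(v_0,O_1,\dots,O_k)$. Let $n_j$ be the number of labels equal to $j$, and let $\mathcal D_j$ be the observations with label at most $j$.

Given $v_0$, an observation with label $0$ has Kullback--Leibler divergence $s^2/2$ from $N(0,I_{d+1})$. Hence $\MI(v_0;\mathcal D_0)\le ts^2/2$. The observations with label $j\ge1$ are equivalent to a pair $(W,O_jW)$ with $m=n_j$, together with independent noise. The pair $(W,O_j)$ is independent of $(v_{j-1},\mathcal D_{j-1})$. Lemma~\ref{lem:link} gives
\[
\MI(v_j;\mathcal D_j)\le\frac{2n_j}{D}\,\MI(v_{j-1};\mathcal D_{j-1}).
\]
We iterate this and average over the labels. The multinomial counts satisfy $\E\prod_{j\ge1}n_j\le\prod_{j\ge1}t\pi_j$, and we have $2\pi_j/D\le p_j/d$. By~\eqref{eq:budget},
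\begin{equation}\label{eq:info}
\MI(v_k;\text{sample})\le\MI(v_k;\text{sample}\mid\text{labels})\le\frac{ts^2}2\prod_{j=1}^k\frac{tp_j}d=\frac1{200}.
\end{equation}

\subsection*{Step 5: Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q$ be the law of the rescaled sample, and let $Q_v$ be its conditional law given $v_k=v$. Each $Q_v$ is a mixture of product laws $P^{\otimes t}$ with $P\in\mathcal P_d$. By~\eqref{eq:info} and the inequalities of Pinsker and Jensen, $\E\TV(Q_{v_k},Q)\le1/20$. Since $-v_k$ has the same law as $v_k$, some unit vector $v$ satisfies $\TV(Q_v,Q_{-v})\le1/10$.

By the invariance of $\mathcal P_d$, we may assume that $a$ equals $v$ on block $k$ and zero elsewhere. Put $\psi:=\sqrt6\beta_k/\Lambda$, so that $\psi\ge c_k\rho_k$ by~\eqref{eq:signal}. Then $\langle a,\beta^*\rangle=\pm\psi$ for every component of $Q_{\pm v}$.

The events $\{|\hat\psi-\psi|<\psi\}$ and $\{|\hat\psi+\psi|<\psi\}$ are disjoint. Their probabilities under $Q_v$ and $Q_{-v}$ respectively therefore sum to at most $1.1$. One of them is at most $0.55$, which proves (i).

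Under $Q_v$, the interval $\hat I$ contains $\psi$ with probability at least $0.9$, and it contains $-\psi$ with probability at least $0.9-0.1$. It contains both with probability at least $0.7$, which proves (ii).
\end{proof}

\section{Analysis of Trimmed SGD (Proof of Theorem~\ref{thm:trim})}\label{app:trim}

For a random vector $f$, define the norm
\[
\wn{f}:=\sup_{|u|=1}\|\langle u,f\rangle\|_2 .
\]
It satisfies $\wn{Bf}\le\|B\|\wn f$ for deterministic matrices $B$. If $f$ is independent of $(X,Y)$, then $\E[\langle X,f\rangle^2\mid X,Y]\le|X|^2\wn f^2$. If $\E[f'\mid f]=0$, then $\wn{f+f'}^2\le\wn f^2+\wn{f'}^2$.

\begin{proof}[Proof of Theorem~\ref{thm:trim}(i)]
Write $e_i:=\theta_i-\beta^*$, $\epsilon_i:=Y_i-\langle X_i,\beta^*\rangle$ and $\one_i:=\one\{|X_i|\le R_i\sqrt d\}$. Put $A_i:=\E[X_iX_i^\top\one_i]$ and $g_i:=\E[X_i\epsilon_i\one_i]$. Then
\[
e_i=(I-\eta_iA_i)e_{i-1}+\eta_ig_i+\eta_i\xi_i,
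\]
where $\xi_i$ is $X_i(\epsilon_i-\langle X_i,e_{i-1}\rangle)\one_i$ minus its conditional mean given the past. Lemma~\ref{lem:holder} and $\E[X\epsilon]=0$ give
\[
\|A-A_i\|\le R_i^{2-q}\le\frac\lambda2,\qquad
|g_i|\le R_i^{-q\nu}\le\Big(\frac{i_0}{i+i_0}\Big)^\chi,\qquad
\wn{\xi_i}^2\le2+2dR_i^{4-q}\wn{e_{i-1}}^2 .
\]
Since $A_i\preceq I$ and $\eta_i\le1$, we have $\|I-\eta_iA_i\|\le1-\eta_i\lambda/2$. By convexity of the square,
\begin{align*}
\wn{e_i}^2&\le\big((1-\eta_i\lambda/2)\wn{e_{i-1}}+\eta_i|g_i|\big)^2+\eta_i^2\wn{\xi_i}^2\\
&\le(1-\eta_i\lambda/2)\wn{e_{i-1}}^2+2\eta_i|g_i|^2/\lambda+\eta_i^2\wn{\xi_i}^2 .
\end{align*}
The choice of $C_0$ ensures that $\eta_idR_i^{4-q}=\eta R_0^{4-q}d/i_0\le\lambda/8$. With $\kappa:=\eta\lambda/4=2\chi+1>2$, we obtain
\[
\wn{e_i}^2\le\Big(1-\frac{\kappa}{i+i_0}\Big)\wn{e_{i-1}}^2+\frac{C\,i_0^{2\chi}}{(i+i_0)^{2\chi+1}}+\frac{C}{(i+i_0)^2}.
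\]
We unroll this recursion using $\wn{e_0}\le1$ and
\begin{equation}\label{eq:product}
\prod_{j=i+1}^t\Big(1-\frac\kappa{j+i_0}\Big)\le\Big(\frac{i+1+i_0}{t+1+i_0}\Big)^\kappa\le2^\kappa\Big(\frac{i+i_0}{t+i_0}\Big)^\kappa .
\end{equation}
The result is $\wn{e_t}^2\le C(t+i_0)^{-1}+C(i_0/(t+i_0))^{2\chi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trim}(ii)]
Let $z_0=0$ and $z_i=(I-\eta_iA)z_{i-1}+\eta_iX_i\epsilon_i$. The preceding argument gives $\wn{z_i}^2\le C/i$. The difference $\Delta_i:=e_i-z_i$ satisfies
\[
\Delta_i=(I-\eta_iA)\Delta_{i-1}+\eta_i\big[(A-A_i)e_{i-1}+g_i\big]+\eta_i(\xi_i-X_i\epsilon_i).
\]
The hypotheses imply $i_0=o(t)$ and $t(i_0/t)^{2\chi}=(i_0^{1+\delta_*}/t)^{2\chi-1}\to0$. Fix $\varepsilon\in(0,1)$. Uniformly over $\varepsilon t\le i\le t$, we then have $R_i\to\infty$, $|g_i|^2=o(1/t)$, and, for large $t$, $\wn{e_i}^2\le C/i$.

For $\lceil\varepsilon t\rceil<i\le t$, the term in square brackets therefore has squared norm $o(1/t)$. The vector $\xi_i-X_i\epsilon_i$ is the conditionally centered version of $-X_i\epsilon_i(1-\one_i)-X_i\langle X_i,e_{i-1}\rangle\one_i$. By Lemma~\ref{lem:holder} and $2\nu>1$,
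\[
\wn{\xi_i-X_i\epsilon_i}^2\le2R_i^{-q(2\nu-1)}+2dR_i^{4-q}\wn{e_{i-1}}^2=o(1)+O(d/i_0)=o(1).
\]
As in part (i), it follows that $\wn{\Delta_i}^2\le(1-\kappa/(i+i_0))\wn{\Delta_{i-1}}^2+o(t^{-2})$. Unrolling from $\lceil\varepsilon t\rceil$ gives $\limsup t\wn{\Delta_t}^2\le C\varepsilon^{\kappa-1}$. Since $\varepsilon$ is arbitrary, $\wn{\Delta_t}=o(t^{-1/2})$.

Finally, $\langle a,z_t\rangle=\sum_{i\le t}\eta_i\langle u_i,X_i\rangle\epsilon_i$ with deterministic vectors $u_i:=\prod_{j=i+1}^t(I-\eta_jA)a$. By~\eqref{eq:product}, $\eta_i|u_i|\le C/t$ for all $i$. Since $A\preceq I$, also $\eta_i|u_i|\ge c/t$ for $i\ge t/2$ and large $t$. The variance $s_t^2$ of the sum is thus of order $1/t$. With $m:=(1/q+1/r)^{-1}>2$, H\"older's inequality bounds the sum of the $m$th absolute moments of its terms by $Ct^{1-m}=o(s_t^m)$. Lyapunov's CLT completes the proof.
\end{proof}

\section{Analysis of Delayed SGD (Proof of Theorem~\ref{thm:delay})}\label{app:delay}

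In this section $o(1)$ tends to zero as $t\to\infty$, at a rate that depends only on $q,r,\lambda$. Since $d\le\tilde t$, we have $t^{-1/2}\le\rho(\tilde t,d)\le1$. Hence
\begin{equation}\label{eq:L}
L\le M/\lambda,\qquad t^{-1/2}\le b_L\le2\rho(\tilde t,d).
\end{equation}
The sequence $w_\ell$ is finite and nondecreasing, and
\begin{equation}\label{eq:w}
\tilde t\,w_\ell^2\ge1,\qquad w_L^2=b_L^2\sup_{k\ge0}\big(\rho_k(\tilde t,d)/b_L\big)^{h_k}\le b_L^2 .
\end{equation}
For large $t$ the procedure uses at most $M^2L^2+L\le M^5$ batches, and so at most $t$ observations. It stores $O(M^2L^2)$ iterates and computes $O(M^2)$ inner products per observation. This proves the claims about resources.

For fixed sets $K_1,\dots,K_\ell$, consider a run~\eqref{eq:delay}, and put $\bar e_i:=\E\theta_i-\beta^*$ and $f_i:=\theta_i-\E\theta_i$. Call the sequence $(K_1,\dots,K_\ell)$ \emph{good} if
\[
|\bar e_i|\le b_i\quad\text{and}\quad\wn{f_i}\le w_i\qquad\text{for all }0\le i\le\ell .
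\]
The empty sequence is good, because $|\beta^*|\le1$.

\begin{lemma}\label{lem:good}
Let $t\ge C$ and $1\le\ell\le L$. If $(K_1,\dots,K_{\ell-1})$ is good, then $(K_1,\dots,K_\ell)$ is good with probability at least $1-Le^{-M^2/16}$ over the pilot runs that define $K_\ell$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:delay}]
By Lemma~\ref{lem:good}, $(K_1,\dots,K_L)$ is good with probability at least $1-L^2e^{-M^2/16}\ge1-1/t$. The last run uses fresh data. Given a good sequence, $\langle a,\hat\theta\rangle$ therefore has bias at most $b_L$ and standard deviation at most $w_L$. Chebyshev's inequality, \eqref{eq:L} and~\eqref{eq:w} give the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Abbreviate $K=K_\ell$, $J=J_\ell$ and $T=T_\ell$. For $1\le j\le J$,
\begin{equation}\label{eq:lag}
\ell-j\ge\gamma\ell-1,\qquad\text{and so}\qquad|\bar e_{\ell-j}|\le b_{\ell-j}\le2b_\ell^\gamma .
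\end{equation}

\medskip\noindent\textsc{Accuracy of the pilots.} Let
\[
G:=\big\{x:\ |m_i(x)-\langle x,\beta^*+\bar e_i\rangle|>2|x|w_i\ \text{ for some }i<\ell\big\}.
\]
Fix $x$ and $i$. By Chebyshev's inequality, each pilot has $|\langle x,f_i\rangle|>2|x|w_i$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the pilots do so with probability at most $e^{-M^2/8}$. Let $(X,Y)$ be a fresh observation. Fubini's theorem and Markov's inequality show that, with probability at least $1-Le^{-M^2/16}$ over the pilots,
\begin{equation}\label{eq:G}
\P(X\in G)\le e^{-M^2/16}.
\end{equation}
This bound decays faster than every power of $t$. From now on, fix pilots for which it holds. We show that the resulting sequence is good.

Put $U_j:=\epsilon-\langle X,\bar e_{\ell-j}\rangle$. If $X\notin G$ and $j(X)=j\le J$, the definition of $K$ gives
\begin{equation}\label{eq:test}
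(X,Y)\notin K\ \Longrightarrow\ |U_j|>T,\qquad\quad (X,Y)\in K\ \Longrightarrow\ |U_j|\le T+4|X|w_{\ell-j}.
\end{equation}

\medskip\noindent\textsc{Probability of rejection.} By Lemma~\ref{lem:holder}(ii), for $j\ge1$,
\begin{equation}\label{eq:shell}
\P(j(X)>j)\le S_j^{-q}=(M^{-2}\omega^j)^{1/\mu}.
\end{equation}
Since $(1-\gamma)/\mu=1/\nu$, this gives $\P(j(X)>J)\le M^{-2/\mu}b_\ell^{1/\nu}$. Next, \eqref{eq:identities} implies $q\gamma+q/(r\nu)=1/\nu$. By~\eqref{eq:lag} and Markov's inequality,
\[
\P(|U_j|>T)\le(2/T)^r+(4b_\ell^\gamma/T)^q=\big((2/M)^r+(4/M)^q\big)\,b_\ell^{1/\nu}.
\]
We sum over $j\le J\le M/\lambda$, and use~\eqref{eq:G}, \eqref{eq:test} and $b_\ell^{1/\nu}\ge1/t$. Since $r>q>2$,
\begin{equation}\label{eq:reject}
\P((X,Y)\notin K)\le o(1)\,b_\ell^{1/\nu}.
\end{equation}

\medskip\noindent\textsc{The bias.} Let $\one_j$ be the indicator of the event $\{(X,Y)\in K,\ j(X)=j\}$. Put $A_j:=\E[XX^\top\one_j]$ and $g:=\E[X\epsilon\,\one\{(X,Y)\in K\}]$. From Lemma~\ref{lem:holder}(i), \eqref{eq:shell}, \eqref{eq:reject} and $\E[X\epsilon]=0$,
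\[
\|A-A_1\|=o(1),\qquad \|A_j\|\le M^{-2}\omega^{j-1}\quad(j\ge2),\qquad|g|\le o(1)\,b_\ell .
\]
With $e_i:=\theta_i-\beta^*$, step $\ell$ of a run can be written as
\begin{equation}\label{eq:step}
e_\ell=(I-A_1)e_{\ell-1}-\sum_{j=2}^JA_je_{\ell-j}+g+\xi,
\end{equation}
where $\xi$ is the batch average in~\eqref{eq:delay} minus its conditional mean given the earlier batches. We take expectations and use $\|I-A\|\le1-\lambda$. For large $t$,
\[
|\bar e_\ell|\le(1-\lambda+o(1))\,b_{\ell-1}+LM^{-2}b_{\ell-1}+o(1)\,b_\ell\le\omega b_{\ell-1}=b_\ell .
\]

\medskip\noindent\textsc{The fluctuation.} Subtract the mean from~\eqref{eq:step}. Since $w_i$ is nondecreasing,
\begin{equation}\label{eq:fluct}
\wn{f_\ell}\le(1-\lambda+o(1))\,w_\ell+\wn\xi .
\end{equation}
It remains to prove that $\wn\xi\le o(1)\,w_\ell$. Let $u$ be a unit vector. The vectors $f_{\ell-j}$ are centered and independent of the new batch, so
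\begin{align}
n\,\E\langle u,\xi\rangle^2&\le\sum_{j=1}^J\E\big[(u^\top X)^2(U_j-\langle X,f_{\ell-j}\rangle)^2\,\one_j\big]\notag\\
&\le\sum_{j=1}^J\E\big[(u^\top X)^2\big(U_j^2+|X|^2w_{\ell-j}^2\big)\one_j\big].\label{eq:noise}
\end{align}
When $\one_j=1$, we have $|X|\le S_j\sqrt d$. In that case~\eqref{eq:test} and $|\bar e_{\ell-j}|\le1$ also give
\[
|U_j|\le|\epsilon|+\min\big(|\langle X,\bar e_{\ell-j}\rangle|,T\big)+4|X|w_{\ell-j}+|X|\,\one\{X\in G\}.
\]
By Lemma~\ref{lem:holder}(i) and (iii), the $j$th term of~\eqref{eq:noise} is at most
\[
C\Big(1+\underbrace{T^{4-q}\,b_{\ell-j}^{q-2}}_{(\mathbf I)}+\underbrace{d\,S_j^{4-q}\,w_{\ell-j}^2}_{(\mathbf{II})}+\underbrace{d^2S_j^4\,e^{-M^2/16}}_{(\mathbf{III})}\Big).
\]

For $(\mathbf I)$, note that $\gamma\nu(q-2)-(4-q)/r=2\nu-1\ge0$. By~\eqref{eq:lag}, $(\mathbf I)\le4M^2b_\ell^{(2\nu-1)/\nu}\le4M^2$.

For $(\mathbf{II})$, we have $S_j^{4-q}=M^{2\zeta}\omega^{-\zeta j}$ and $b_{\ell-j}^{2-h_k}=\omega^{-\zeta(\ell-j)(1-\gamma^k)}$. By~\eqref{eq:lag}, for every $k\ge0$,
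\[
j+(\ell-j)(1-\gamma^k)=\ell-(\ell-j)\gamma^k\le\ell(1-\gamma^{k+1})+1 .
\]
Thus the $k$th term in the definition of $w_{\ell-j}^2$ is controlled by the $(k+1)$st term in that of $w_\ell^2$:
\[
(\mathbf{II})\le M^{2\zeta}\omega^{-\zeta}\,\tilde t\;\sup_{k\ge0}\frac{d^{k+1}}{\tilde t^{\,k+2}}\,b_\ell^{2-h_{k+1}}\le CM^{2\zeta}\,\tilde t\,w_\ell^2 .
\]

For $(\mathbf{III})$, \eqref{eq:L} gives $S_j\le(M^2\sqrt t)^{1/(q-2)}$. Since $d\le t$, we get $(\mathbf{III})=o(1)$.

Summing over $j\le J\le M/\lambda$ and using $\tilde tw_\ell^2\ge1$, we conclude that
\[
\wn\xi^2\le CM^{3+2\zeta}\,\frac{\tilde t}{n}\,w_\ell^2\le CM^{-2}w_\ell^2 .
\]
Together with~\eqref{eq:fluct}, this gives $\wn{f_\ell}\le w_\ell$ for large $t$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\subsection{Consequences of the Moment Conditions}

\begin{lemma}\label{lem:holder}
Let $P\in\mathcal P_d$ and let $u$ be a unit vector.
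\begin{enumerate}[label=(\roman*),leftmargin=0.35in]
\item For every event $B$ of probability $p>0$,
\[
\|\E[XX^\top\one_B]\|\le p^\mu,\qquad|\E[X\epsilon\one_B]|\le p^\nu,\qquad\E[(u^\top X)^2\epsilon^2\one_B]\le p^{2\nu-1}.
\]
\item $\big\||X|\big\|_q\le\sqrt d$, and hence $\P(|X|>R\sqrt d)\le R^{-q}$ for all $R>0$.
\item For every random variable $U$ and all $T,R>0$,
\begin{align*}
\E\big[(u^\top X)^2\min(|U|,T)^2\big]&\le T^{4-q}\|U\|_q^{q-2},\\
\E\big[(u^\top X)^2|X|^2\one\{|X|\le R\sqrt d\}\big]&\le dR^{4-q}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is H\"older's inequality in each direction. Part (ii) is Minkowski's inequality in $L^{q/2}$, applied to the $d$ squared coordinates of $X$. For (iii), use $\min(|U|,T)^2\le T^{4-q}|U|^{q-2}$ and H\"older's inequality with exponents $q/2$ and $q/(q-2)$. The second bound follows on taking $U=|X|$ and $T=R\sqrt d$.
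\end{proof}

\subsection{Entropy of a Random Marginal on the Sphere}

The next lemma is due to~\cite{CLL} for $m=1$ and to~\cite{BCM} in general. We recall the heat-flow proof for completeness. Integrals are taken against the uniform probability measure on the unit sphere of $\R^D$. For a probability density $f$ and a subspace $F$, let $\Ent(f):=\int f\log f$, and let $f_F$ be the conditional expectation of $f$ given $\Pi_Fx$.

\begin{lemma}\label{lem:sphere}
If $F$ is a uniformly random subspace of dimension $m\le D/2$, then $\E\Ent(f_F)\le\frac{2m}D\Ent(f)$.
\end{lemma}

\begin{proof}
We may assume that $\Ent(f)<\infty$. A uniform subspace is a uniform coordinate subspace in a uniformly random orthonormal basis. It is therefore enough to average over the subspaces spanned by coordinate sets $S$ of size $m$. Write $f_S$ for the corresponding function. It is the average of $f$ over the orthogonal group of the coordinates outside $S$, so the map $f\mapsto f_S$ commutes with the heat semigroup $e^{s\Delta}$.

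Put $\mathcal I_{ij}(f):=\int(x_i\partial_jf-x_j\partial_if)^2/f$. De Bruijn's identity reads
\[
\Ent(f)=\int_0^\infty\sum_{i<j}\mathcal I_{ij}(e^{s\Delta}f)\,ds .
\]
Let $f$ be smooth and positive. If $i,j\notin S$, then $\mathcal I_{ij}(f_S)=0$. The sum of $\mathcal I_{ij}$ over the pairs that meet $S$ is a convex functional, and it is invariant under the group above. By Jensen's inequality,
\[
\sum_{i<j}\mathcal I_{ij}(f_S)\le\sum_{i<j:\ \{i,j\}\cap S\neq\emptyset}\mathcal I_{ij}(f).
\]
Each pair meets $S$ with probability at most $2m/D$. Apply this to $e^{s\Delta}f$, average over $S$, and integrate over $s$.
\end{proof}

\subsection{The Phases of the Rate}

\begin{proof}[Proof of Lemma~\ref{lem:phases}]
Let $t=d^{1+\delta}$ with $d>1$, and put $x:=\delta/(1+\delta)$. Then $\rho_k=t^{-(1+kx)/h_k}$. For $k\ge1$ define $H_k:=kh_{k-1}-(k-1)h_k$. The sequence $h_k$ is strictly increasing and strictly concave, so $H_1=2$ and $H_{k+1}-H_k=k(2h_k-h_{k-1}-h_{k+1})>0$. Comparing exponents gives
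\[
\rho_k\ge\rho_{k-1}\quad\Longleftrightarrow\quad x\le x_k:=\frac{h_k-h_{k-1}}{H_k},
\]
with equality on one side exactly when there is equality on the other. The numerators decrease strictly to $0$ and the denominators increase, so $x_k$ decreases strictly to $0$. Also $x_1=1/(2\chi)<1$.

Hence $\rho_0$ is the largest term for $x\ge x_1$, and $\rho_k$ is the largest for $x_{k+1}\le x\le x_k$. Set $\delta_k:=x_k/(1-x_k)$, so that $\delta_1=1/(2\chi-1)=\delta_*$. Finally, as $x\downarrow0$, the exponent $\min_k(1+kx)/h_k$ tends to $\inf_k1/h_k=\mu=1-2/q$.
\end{proof}

\end{document}
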